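\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\J}{\mathcal J}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\na}{\nabla}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\diam}{\mathrm{diam}\,}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Deterministic swarm gradient dynamics on the torus:\\ a sharp population threshold for global optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Swarm gradient dynamics minimize a nonconvex function $U$ by moving a density along the gradient flow of $U$ penalized by a power-like entropy. We show that a finite swarm can do the same without noise. We work on the flat torus of dimension $d$, with $U$ of class $C^2$, $\|\na^2U\|\le 1/2$, and an entropy of exponent $\max(0,1-2/d)<m<1$. Its Moreau envelope defines an energy of $N$ particles. At inverse temperature $\beta\ge1$, the largest optimality gap of a local minimizer of this energy, over all such $U$, has the exact order
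$$\beta^{-1}+\min\big\{1,(\beta^{1/(1-m)}/N)^{1/d}\big\}.$$
Spurious local minima thus disappear at low temperature exactly when $N\gg\beta^{1/(1-m)}$. With the Boltzmann entropy they persist up to exponentially large $N$. When $U$ is analytic and $m$ is rational, gradient descent achieves the above bound from almost every starting configuration. Without these two conditions, and from independent initial positions with a bounded density, it reaches an expected gap $\epsilon$ with numbers of particles and steps that are polynomial in $1/\epsilon$ for fixed $d$ and $m$.
\end{abstract}

\tableofcontents

\section{Introduction}

Gradient descent stops in the first well that it meets. For this reason, methods for the problem
\begin{equation}\min_M U,\tag{$\mathcal P$}\end{equation}
where $U$ is a nonconvex function on a compact manifold $M$, usually combine it with random perturbations. Simulated annealing is the model of such methods. At inverse temperature $\beta$, it needs a time exponential in $\beta$ to leave a well \cite{HKS}.

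Bolte, Miclo and Villeneuve \cite{BMV} proposed a way around this cost. Simulated annealing is the Monge--Kantorovich gradient flow of
$$\beta\,\U[\rho]+\HH[\rho],\qquad \U[\rho]=\int_M U\rho\,d\ell,\qquad \HH[\rho]=\int_M\varphi(\rho)\,d\ell,$$
for the Boltzmann function $\varphi_1(s)=s\log s-s+1$. They took instead a function which agrees near zero with
$$\varphi_m(s)=\frac{s^m-1-m(s-1)}{m(m-1)},$$
and called the resulting flows swarm gradient dynamics. On the circle and for $0<m<1/2$, they proved a functional inequality with a constant polynomial in $\beta$, and deduced global convergence under polynomial cooling. These results concern densities. For finitely many particles they sketched a system of interacting diffusions, whose convergence they left open.

\paragraph{From densities to particles} The gradient structure suggests a stronger question. On densities, the penalized cost has a single stationary point, however many wells $U$ has. Does this property survive with $N$ particles? If it does, interaction alone removes the traps of $(\mathcal P)$, and ordinary gradient descent on $M^N$ becomes a global method.

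The entropy makes no sense for the empirical measure $\pi_X=\frac1N\sum_i\delta_{x_i}$ of a configuration $X=(x_1,\dots,x_N)$. Following \cite{LMSS,GMN}, we replace it by its Moreau envelope, and consider
\begin{equation}\label{energy}
E(X)=\frac1N\sum_{i=1}^NU(x_i)+H(X),\qquad H(X)=\inf_\rho\Big\{\frac12\W_2^2(\pi_X,\rho)+\frac1\beta\HH[\rho]\Big\}.
\end{equation}
The penalty $H$ does not involve $U$. Gradient descent on $NE$ reads
\begin{equation}\label{descent}
x_i^{n+1}=x_i^n-\gamma\na U(x_i^n)+\gamma\big(b_i(X^n)-x_i^n\big),
\end{equation}
where $b_i$ is the barycenter of a convex cell assigned to particle $i$. There is no noise, no bandwidth and no cooling schedule, and the particles keep equal weights.

Let $M$ be the flat torus of dimension $d$, let $U$ be $C^2$ with $\|\na^2U\|\le1/2$, and take $\varphi=\varphi_m$ with $\max(0,1-2/d)<m<1$. Set $a=1/(1-m)$. We call $\U[\pi_X]-\min U$ the gap of $X$. Our results are the following.
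\begin{itemize}
\item[(a)] For all $N\ge1$ and $\beta\ge1$, the largest gap of a local minimizer of $E$, over all such $U$, is comparable to $\beta^{-1}+\min\{1,(\beta^a/N)^{1/d}\}$ (Theorem~\ref{t:main}). The constants depend only on $d$ and $m$.
\item[(b)] Each nondegenerate well of a given $U$ can trap the whole swarm as long as $N\le c\beta^a$. With the Boltzmann entropy and $\beta$ large, it can do so as long as $N\le e^{c\beta}$ (Proposition~\ref{p:trap}).
\item[(c)] If $U$ is analytic and $m$ is rational, \eqref{descent} converges from almost every starting point to a configuration satisfying the bound in (a) (Theorem~\ref{t:ae}). For $U$ of class $C^2$ and independent initial positions with a bounded density, it reaches an expected gap $\epsilon$ with polynomially many particles and steps, $d$ and $m$ being fixed (Theorem~\ref{t:rate}).
\end{itemize}
The Arrhenius factor of simulated annealing therefore reappears as a population size, and the power-like entropy makes it polynomial. These are statements on the landscape of $E$ and on the behavior of the swarm as a whole. They do not improve on the oracle complexity of grid search, and no penalty can avoid an exponential dependence on $d$ (Remark~\ref{r:curse}).

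\paragraph{The key to convergence: thin cells are unstable} The minimizer $\rho$ in \eqref{energy} is a natural density attached to the swarm. At a critical point of $E$, it satisfies the stationarity condition of \cite{BMV}, for a smoothed version of $U$, up to an error given by the diameters of the cells. First-order conditions do not make these diameters small: if the particles are aligned, the cells are slabs. We show that a long and thin cell produces a direction of strongly negative curvature of $E$. This direction is obtained by stirring $\rho$ with a vortex fitted to the cell. The estimate is scale invariant, so it loses nothing from the large ratio $\max\rho/\min\rho$, and this gives the sharp threshold.

The same estimate yields an inequality of \L ojasiewicz type with one additional term, the rate at which the descent map expands volume in $M^N$. Since $M^N$ has finite volume, this term is bounded on average. Saddle points are thereby controlled without any perturbation of the iterates.

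\paragraph{Related works} Swarm dynamics were transposed to finite sets by Le and Miclo \cite{LM}, and a controlled version was studied by Aubert \cite{Aubert}. As in \cite{BMV}, the analysis there concerns the mean-field evolution. Nonlocal and particle approximations of nonlinear diffusions on bounded time intervals are treated in \cite{CJT,KP}.

The discretization \eqref{energy} is due to Leclerc, M\'erigot, Santambrogio and Stra \cite{LMSS} for linear diffusion and crowd motion, and to Gallou\"et, M\'erigot and Natale \cite{GMN} for porous media. In those works the parameter of the envelope tends to zero in order to approximate a PDE. Here it stays equal to one. The size of the cells is a known obstacle, and the convergence theorems of \cite{LMSS} assume a bound on it when $d\ge2$. The closest work on the landscape is that of M\'erigot, Santambrogio and Sarrazin \cite{MSS}, on the quantization of a fixed density. They exhibit bad critical points and prove a Polyak--\L ojasiewicz inequality whose error depends on the separation of the particles. Gu, Guo and Zhang \cite{GGZ} explore the quantization energy with Langevin noise. Our use of o-minimality follows Portales, Cazelles and Pauwels \cite{PCP}. The volume argument is a form of the idea of differentiating the entropy of the joint law of deterministic particles, used for Stein variational gradient descent in \cite{BBG,TH}.

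In optimization over measures, global guarantees for particle descent are known with variable weights or with births and deaths \cite{CB,Chizat,DGM}, and for particular losses \cite{LKS}. We are not aware of an earlier result of type (a), or of type (c) for a noiseless swarm with equal weights and an arbitrary landscape.

\section{Presentation of the problem}

\subsection{A family of relaxations in $M^N$}

Let $M=\R^d/\Z^d$, with Lebesgue measure $\ell$ and quadratic Monge--Kantorovich distance $\W_2$. Functions on $M$ are identified with periodic functions, and particles with lifts to $\R^d$. We write $B(x,t)$ for closed balls and $\osc(f)=\max f-\min f$.

\medskip
\noindent{\bf Assumption (A).} $U:M\to\R$ is of class $C^2$ and $\|\na^2U(x)\|\le1/2$ for all $x$, in operator norm.

\smallskip
\noindent{\bf Assumption (B).} $\varphi=\varphi_m$ with $\max(0,1-2/d)<m<1$. Equivalently, $a=1/(1-m)$ satisfies $a>1$ and $2a>d$.
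\medskip

Every $C^2$ function satisfies (A) after multiplication by a small positive constant. Both assumptions are in force unless stated otherwise. Throughout, $N\ge1$ and $\beta\ge1$, and the positive constants $c,C$ depend only on $d$ and $m$. The infimum in \eqref{energy} is taken over probability densities, for which
$$\frac1\beta\HH[\rho]=\frac a{m\beta}\Big(1-\int_M\rho^m\,d\ell\Big)\ge0.$$
The choice $\rho=1$ shows that $0\le H\le C$. We set
$$F=NE,\qquad r=\Big(\frac{\beta^a}N\Big)^{1/d},\qquad \bar r=\min(r,1).$$
One may think of $r$ as the distance between neighboring particles on the barriers of $U$. Finally, $\X\subset M^N$ is the open set of configurations made of $N$ distinct points.

\subsection{Variational description of the penalty}

For $X\in\X$ and $\lambda\in(0,\infty)^N$, define on $\R^d$
$$q(y)=\min_{j\le N,\ k\in\Z^d}\Big(\lambda_j+\frac12|y-x_j-k|^2\Big),\qquad \rho=\Big(\frac a{\beta q}\Big)^a,\qquad u(y)=\frac12|y|^2-q(y),$$
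and the Laguerre cells
$$L_i=\Big\{y\in\R^d:\ q(y)=\lambda_i+\frac12|y-x_i|^2\Big\}\subset x_i+\Big[-\frac12,\frac12\Big]^d.$$
The convex polytopes $L_j+k$ tile $\R^d$. The function $u$ is convex, and it is affine with gradient $x_j+k$ on $L_j+k$. The next lemma is of a standard kind, see \cite{LMSS,KMT}. We prove it because $\varphi_m$ is not superlinear.

\begin{lemma}[The density of a swarm]\label{l:dual}
The function $NH(X)-\frac12|X|^2$ is concave on $\R^{dN}$. For $X\in\X$, there is a unique $\lambda\in(0,\infty)^N$ such that $\int_{L_i}\rho\,d\ell=1/N$ for all $i$. For this $\lambda$,
\begin{equation}\label{primal}
H(X)=\frac12\sum_i\int_{L_i}|y-x_i|^2\rho\,d\ell+\frac1\beta\HH[\rho].
\end{equation}
Moreover $H$ is $C^2$ on $\X$, and $N\na_iH=x_i-b_i$, where $b_i=N\int_{L_i}y\,\rho\,d\ell\in L_i$.
\end{lemma}

\begin{proof}
The quantity $\W_2^2(\pi_X,\rho)$ is the infimum of $\sum_i\int|y-x_i|^2d\rho_i$ over compactly supported measures $\rho_i$ on $\R^d$, of mass $1/N$, whose projections to $M$ add up to $\rho$. Hence $NH-\frac12|X|^2$ is an infimum of affine functions.

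\emph{Duality.} We have $\frac12\dist(y,x_i)^2\ge q(y)-\lambda_i$, with equality on $L_i$. Also, $s\mapsto qs-\frac a{m\beta}s^m$ has its unique minimum on $[0,\infty)$ at $s=(a/(\beta q))^a$. Therefore
$$H(X)\ge\Phi(X,\lambda):=\frac a{m\beta}-\frac1N\sum_i\lambda_i-\frac{(a/\beta)^a}{a-1}\int_Mq^{1-a}\,d\ell.$$
If all cells have mass $1/N$, then equality and \eqref{primal} hold, and $\rho$ is the only minimizer in \eqref{energy}. This determines $q$, and then $\lambda_i=\max(q-\frac12\dist(\cdot,x_i)^2)$, whence uniqueness. Since the cells overlap on null sets,
\begin{equation}\label{dphi}
\partial_{\lambda_i}\Phi=\int_{L_i}\rho\,d\ell-\frac1N,\qquad \na_{x_i}\Phi=\int_{L_i}(x_i-y)\rho\,d\ell.
\end{equation}
On $[0,\infty)^N$, the function $\Phi(X,\cdot)$ is upper semicontinuous and tends to $-\infty$ at infinity, so it has a maximizer. The first formula in \eqref{dphi} holds there whenever $\Phi$ is finite and $\lambda_i>0$. For $\lambda_i$ small, $L_i$ contains a fixed ball around $x_i$. As $2a>d$, it follows that $\partial_{\lambda_i}\Phi\to+\infty$ when $\lambda_i\to0$. The maximizer is thus interior, and its cells have mass $1/N$.

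\emph{Regularity.} Near such a pair $(X,\lambda)$, the cell $L_i$ is cut out by a fixed finite family of half-spaces, which depend smoothly on the parameters. Their boundaries are pairwise distinct. Otherwise three of the affine pieces of $u$ would agree on a hyperplane, one would be a convex combination of the other two, and its cell would have zero mass. Use polar coordinates around an interior point of $L_i$. The radial function of $L_i$ is locally Lipschitz in the parameters, uniformly in the direction. Near any given value of the parameters, it is smooth for almost every direction. By dominated convergence the integrals \eqref{dphi} are $C^1$, so $\Phi$ is $C^2$.

Let $q_\pm$ correspond to $\lambda\pm t\delta$, with $\delta\in\R^N$. Then $q\ge(q_++q_-)/2$, and for small $t$ we have $q_+-q_-=2t\delta_i$ on a fixed ball inside $L_i$. Since $s\mapsto-s^{1-a}$ is increasing and locally strongly concave, $\na^2_\lambda\Phi$ is negative definite. By the implicit function theorem, $X\mapsto\lambda(X)$ is $C^1$, and so is $\na H=\na_X\Phi(X,\lambda(X))$.
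\end{proof}

From now on $q,\rho,u,L_i$ refer to this value of $\lambda$, and $D_i=\diam L_i\le\sqrt d$. The function $\sigma=\sqrt{2q}$ is a minimum of $1$-Lipschitz functions, so it is $1$-Lipschitz. Since $\rho$ takes the value $1$, $q$ takes the value $a/\beta$. Hence
\begin{equation}\label{apriori}
N\rho=(2a)^ar^{-d}\sigma^{-2a},\qquad \sigma\le\bar\sigma:=\sqrt{2a}+\sqrt d,\qquad \rho\ge c\beta^{-a}.
\end{equation}
Two applications of Jensen's inequality bound the force exerted on a particle:
\begin{equation}\label{force}
\frac12|b_i-x_i|^2\le N\int_{L_i}q\rho\,d\ell\le\Big(N\int_{L_i}q^a\rho\,d\ell\Big)^{1/a}=a\big(r^{-d}\ell(L_i)\big)^{1/a}.
\end{equation}

\subsection{Stable configurations}

Let $P=\mathrm{id}+\na U$. By (A), $P$ is a bijection of $\R^d$ which commutes with integer translations and satisfies $\frac12|x-x'|\le|Px-Px'|\le\frac32|x-x'|$. On $\X$, set $S=I-N\na^2H$. Lemma~\ref{l:dual} gives
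\begin{equation}\label{derivatives}
\na_iF=Px_i-b_i,\qquad S\succeq0,\qquad \na^2F\preceq\frac32I-S,
\end{equation}
and, for $X\in\X$ and any $Y$,
\begin{equation}\label{semiconcave}
F(Y)\le F(X)+\langle\na F(X),Y-X\rangle+\frac34|Y-X|^2.
\end{equation}
We say that $X$ is \emph{stable} if $X\in\X$, $\na F(X)=0$ and $\na^2F(X)\succeq0$.

\begin{lemma}[Absence of collisions]\label{l:collision}
If $X^n\in\X$ tends to $X$ and $\na F(X^n)\to0$, then $X\in\X$. Every local minimizer of $E$ on $M^N$ is stable.
\end{lemma}

\begin{proof}
Integrating $\rho$ around a minimum point of $\sigma$ gives $1\ge c\beta^{-a}(\min\sigma)^{d-2a}$. Thus $\rho$ is bounded above uniformly on $\X$, for fixed $\beta$. Consequently there is $t=t(N,\beta)>0$ such that at most half of the mass of a cell lies within distance $t$ of any given hyperplane. Two cells are separated by a hyperplane, so $|b_i-b_j-k|\ge t/2$ for $i\ne j$ and $k\in\Z^d$. By \eqref{derivatives},
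$$\frac t2\le\frac32|x_i-x_j-k|+2|\na F|,$$
which proves the first claim.

Let $X$ be a local minimizer and let $X^n\in\X$ tend to $X$. The gradient is bounded on $\X$. For a small fixed $s>0$ and large $n$, \eqref{semiconcave} therefore gives
$$F(X)\le F(X^n-s\na F(X^n))\le F(X^n)-\frac s2|\na F(X^n)|^2.$$
As $F$ is continuous, $\na F(X^n)\to0$. So $X\in\X$, where $F$ is $C^2$.
\end{proof}

\section{The landscape of a finite swarm}

\subsection{Main theorem}

Define the worst gap of a local minimizer,
$$\err(N,\beta)=\sup\Big\{\U[\pi_X]-\min_MU:\ U\text{ satisfies (A)},\ X\text{ is a local minimizer of }E\Big\}.$$

\begin{theorem}[Sharp population threshold]\label{t:main}
Assume {\rm(B)}, and let $N\ge1$ and $\beta\ge1$.
\begin{itemize}
\item[(i)] For every $U$ satisfying {\rm(A)} and every stable configuration $X$,
$$\U[\pi_X]-\min_MU\le E(X)-\min_MU\le C\Big(\frac1\beta+\bar r\Big).$$
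\item[(ii)] This bound is optimal:
$$c\Big(\frac1\beta+\bar r\Big)\le\err(N,\beta)\le C\Big(\frac1\beta+\bar r\Big).$$
\end{itemize}
\end{theorem}

Balancing the two terms gives the following consequence.

\begin{corollary}
Under {\rm(B)}, $\err(N,\beta)\to0$ if and only if $\beta\to\infty$ and $N/\beta^a\to\infty$. The infimum of $\err(N,\beta)$ over $\beta\ge1$ has order $N^{-1/(d+a)}$, and this order is attained at $\beta=N^{1/(d+a)}$.
\end{corollary}

The functions $U$ which prove the lower bound depend on $N$ and $\beta$. Below the threshold, a fixed function is enough.

\begin{proposition}[Small swarms are trapped]\label{p:trap}
Assume {\rm(A)}. Let $\mathcal V$ be a neighborhood of a local minimizer of $U$ at which $\na^2U$ is positive definite. There is $c_*>0$, depending on $U,\mathcal V,d,m$, such that $E$ has a local minimizer in $\mathcal V^N$ in each of the following cases:
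\begin{itemize}
\item[(i)] {\rm(B)} holds and $N\le c_*\beta^a$;
\item[(ii)] $\varphi=\varphi_1$, $\beta\ge1/c_*$ and $N\le e^{c_*\beta}$.
\end{itemize}
\end{proposition}

\begin{remark}[On the dimension]\label{r:curse}
Replace $H$ by any continuous function on $M^N$ independent of $U$, and let $X$ minimize it. Some ball of radius $cN^{-1/d}$ contains no particle of $X$. Let $U$ be a well of depth $cN^{-2/d}$ supported inside this ball. Then $X$ is a local minimizer of the energy, with gap $cN^{-2/d}$. Any penalty thus needs $N\ge c\epsilon^{-d/2}$ to guarantee a gap $\epsilon$.
\end{remark}

\subsection{Some estimates}

In this subsection $X\in\X$ is arbitrary.

\paragraph{An upper bound for the energy} Set
$$\tilde U(y)=\min_{x\in\R^d}\Big(U(x)+\frac12|x-y|^2\Big),\qquad g=\tilde U-q,\qquad \J=\int_M|\na g|^2\rho\,d\ell.$$
Note that $\min\tilde U=\min U$, that $\tilde U\le U$, and that $\beta g=\beta\tilde U+\varphi_m'(\rho)-a$. So $\beta^2\J$ is the squared Monge--Kantorovich slope considered in \cite{BMV}, for the potential $\tilde U$.

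\begin{lemma}\label{l:energy}
We have $|\na g|\le2(|\na_iF|+D_i)\le C$ in the interior of $L_i$, and
$$E(X)-\min_MU\le\frac a{m\beta}+\osc(g)+\frac34\J.$$
\end{lemma}

\begin{proof}
The minimum defining $\tilde U(y)$ is attained at $P^{-1}y$, and $\na\tilde U(y)=y-P^{-1}y$. Inside $L_i$ we get $\na g(y)=x_i-P^{-1}y$. Hence $|\na g(y)|\le2|Px_i-y|$, and the first claim follows from \eqref{derivatives} and $b_i\in L_i$.

The function minimized in $\tilde U(y)$ has Hessian at most $\frac32I$. Thus $U(x_i)+\frac12|x_i-y|^2\le\tilde U(y)+\frac34|\na g(y)|^2$ inside $L_i$. By \eqref{primal},
$$E(X)\le\int_Mg\rho\,d\ell+\frac34\J+\int_Mq\rho\,d\ell+\frac1\beta\HH[\rho].$$
Since $q\rho=\frac a\beta\rho^m$ and $m<1$, the last two terms add up to at most $a/(m\beta)$. Since $q>0$, we have $\min g\le\min U$, so the first term is at most $\min U+\osc(g)$.
\end{proof}

\paragraph{A lower bound for the concavity $S$} This takes three steps. The first is a second variation formula. The distributional Hessian $\na^2u$ is a periodic measure with positive semidefinite values, carried by the facets of the cells. If $\na u$ jumps by $\kappa\nu$ across a facet with unit normal $\nu$, then $\na^2u$ equals $\kappa\,\nu\otimes\nu$ times the surface measure on that facet.

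\begin{lemma}[Stirring the density]\label{l:stir}
Let $\zeta$ be a smooth divergence-free vector field on $M$. Define $Z\in(\R^d)^N$ and $G\ge0$ by
$$Z_j=N\int_{L_j}\zeta\,d\ell,\qquad G=N\int_M\frac1\rho\,\na^2u(\zeta,\zeta).$$
Then $\langle Z,V\rangle^2\le G\,\langle SV,V\rangle$ for all $V\in(\R^d)^N$.
\end{lemma}

\begin{proof}
The field $\xi=\zeta/\rho$ is Lipschitz and $\mathrm{div}(\rho\xi)=0$. Its flow $Y_t$ therefore preserves the measure $\rho\,d\ell$, and $Y_t(y)=y+t\xi(y)+O(t^2)$ uniformly. In the definition of $H(X+tV)$, keep the same $\rho$ and send $Y_t(L_j)$ to $x_j+tv_j$. This gives
$$H(X+tV)-H(X)\le\frac12\sum_j\int_{L_j}\big(|Y_t(y)-x_j-tv_j|^2-|y-x_j|^2\big)\rho\,d\ell.$$
Set $w_j(y)=\lambda_j+\frac12|y-x_j|^2-q(y)$. This function is nonnegative, vanishes on $L_j$, and has gradient $\na u-x_j$. Since $\int_Mq(Y_t)\rho\,d\ell$ does not depend on $t$,
\begin{align*}
N\big(H(X+tV)-H(X)\big)\le{}&t\sum_j\langle x_j-b_j,v_j\rangle+\frac{t^2}2|V|^2-t^2\langle Z,V\rangle\\
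&+N\sum_j\int_{L_j}w_j(Y_t)\rho\,d\ell+O(t^3).
\end{align*}
Let $t\downarrow0$. The last integrand is $O(t)$, and it vanishes outside an $O(t)$-neighborhood of $\partial L_j$. The $O(t)$-neighborhoods of the faces of codimension two thus contribute $O(t^3)$. Near the rest of a facet with outer normal $\nu$, at depth $s$ inside $L_j$, we have $w_j(Y_t)=\kappa\,(t\langle\xi,\nu\rangle-s)_++O(t^2)$. This facet contributes $\frac{t^2}2\int\kappa\langle\xi,\nu\rangle_+^2\rho+o(t^2)$. Each facet is counted once from each side, so the last sum, with its factor $N$, equals $\frac{t^2}2G+o(t^2)$.

Comparison with the Taylor expansion of $H$ gives $\langle SV,V\rangle\ge2\langle Z,V\rangle-G$. Apply this to all multiples of $V$ to conclude.
\end{proof}

The density may vary by a large factor on a cell. The second step isolates a part of the cell on which it does not. Let $z_i$ be the point of $L_i$ closest to $x_i$, and let $R_i=\sigma(z_i)$. Fix $\eta=\eta(d,m)\in(0,1/4]$ such that $2\eta\bar\sigma(2+\sqrt d)<1$. Define
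$$K_i=L_i\cap B(z_i,\eta R_i),\qquad D_i'=\diam K_i,\qquad B_i=B(z_i,2\eta R_i).$$
We call $K_i$ the core of $L_i$. On $B_i$ we have $R_i/2\le\sigma\le3R_i/2$, so $\rho$ is comparable to $\rho(z_i)$ there.

\begin{lemma}[The core of a cell]\label{l:core}
For every $i$:
\begin{itemize}
\item[(i)] $c\le N\rho(z_i)\ell(K_i)\le C$, and $\ell(K_i)\le C(rR_i)^d$;
\item[(ii)] either $K_i=L_i$ or $D_i'\ge\eta R_i$, and in both cases $D_i'\ge cR_iD_i$;
\item[(iii)] $B_i+k$ does not meet $L_i$ when $k\in\Z^d\setminus\{0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $z_i$ is the projection of $x_i$ on the convex set $L_i$,
\begin{equation}\label{projection}
|y-x_i|^2\ge|z_i-x_i|^2+|y-z_i|^2\qquad(y\in L_i).
\end{equation}
Equivalently, $\sigma(y)^2\ge R_i^2+|y-z_i|^2$ on $L_i$. By convexity,
\begin{equation}\label{dilation}
L_i\cap B(z_i,2^n\eta R_i)\subset z_i+2^n(K_i-z_i)\qquad(n\ge0).
\end{equation}
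Summing over dyadic shells, we obtain
$$c\rho(z_i)\ell(K_i)\le\frac1N\le C\rho(z_i)\ell(K_i)\sum_{n\ge0}2^{n(d-2a)}.$$
The series converges by (B). By \eqref{apriori} and (B) again, $\ell(K_i)\le Cr^dR_i^{2a}\le C(rR_i)^d$. This proves (i).

The alternative in (ii) follows from the convexity of $L_i$. The last bound in (ii) then follows from $R_i\le\bar\sigma$ and $D_i\le\sqrt d$.

For (iii), set $\delta=2\eta R_i<1$ and suppose that $y\in B_i$ and $y+k\in L_i$ with $k\ne0$. By the definition of $L_i$, we have $|y+k-x_i|\le|y-x_i|\le|z_i-x_i|+\delta$. Then \eqref{projection} gives $(1-\delta)^2\le|y+k-z_i|^2\le\sqrt d\,\delta+\delta^2$. Hence $1\le(2+\sqrt d)\delta$, contrary to the choice of $\eta$.
\end{proof}

The third step fits a vortex to the core. Let $\omega_d$ be the volume of the unit ball, and set
$$s_i=4d\big(\ell(K_i)/\omega_d\big)^{1/d},\qquad K_i^+=K_i+B(0,s_i),\qquad \Theta_i=\operatorname*{ess\,sup}_{K_i^+}|\na u-x_i|.$$
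By Lemma~\ref{l:core}(i), there is $r_0=r_0(d,m)\in(0,1]$ such that $K_i^+\subset B_i$ whenever $r\le r_0$. In that case
\begin{equation}\label{stheta}
s_i\le CrR_i,\qquad s_i\le CD_i',\qquad \Theta_i\le3R_i.
\end{equation}
The last bound comes from $\na u(y)-x_i=(y-z_i)+(z_i-x_i)-\na q(y)$, together with $|z_i-x_i|\le R_i$ and $|\na q|\le\sigma$.

\begin{lemma}[Thin cells are unstable]\label{l:vortex}
Assume $d\ge2$ and $r\le r_0$. For each $i$ there is a unit vector $\hat Z\in(\R^d)^N$ such that $|\hat Z_i|\ge c$ and
$$s_i\Theta_i\,S\succeq c\,(D_i')^2\,\hat Z\hat Z^{\top}.$$
\end{lemma}

\begin{proof}
By John's theorem, $K_i$ contains an ellipsoid whose concentric dilate by the factor $d$ contains $K_i$. Let $y_0$ be its center and $\alpha_1\ge\dots\ge\alpha_d$ its semi-axes. Work in the orthonormal basis $e_1,\dots,e_d$ of its axes, set $A=\mathrm{diag}(\alpha_j)$, and write $y=y_0+A\theta$. Then
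$$\{|\theta|\le1\}\subset K_i\subset\{|\theta|\le d\},\qquad L_i\cap B_i\subset\{|\theta|\le3d\},$$
where the last inclusion follows from \eqref{dilation}. Moreover $\det A$ is comparable to $\ell(K_i)$, $D_i'\le2d\alpha_1$, and $4d\alpha_d\le s_i$.

Write $\theta=(\theta',\theta_d)$ and fix two smooth functions depending only on $d$. The first, $\chi(\theta')\ge0$, has integral one and is supported in $\{|\theta'|<1/2\}$. The second, $\omega(\theta_d)$, is supported in $(-1/2,4d)$, is nondecreasing on $(-\infty,3d]$, and satisfies $\omega(1/2)=1$. Set
$$\hat\zeta(\theta)=\chi\,\omega'\,e_1-(\partial_1\chi)\,\omega\,e_d,\qquad \zeta(y)=\frac1{\alpha_1}A\hat\zeta(\theta).$$
The field $\zeta$ is divergence-free and $|\zeta|\le C$. A point $(\theta',\theta_d)$ of its support is within distance $4d\alpha_d$ of the point $(\theta',0)\in K_i$. The support thus lies in $K_i^+\subset B_i$. The integer translates of $B_i$ are disjoint, so we may extend $\zeta$ periodically and apply Lemma~\ref{l:stir}.

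By Lemma~\ref{l:core}(iii), only the original copy of $\zeta$ meets $L_i$. Its first component is $\chi\omega'$, which is nonnegative on $L_i\cap B_i$. In other words, the return flow lies outside the cell. Keeping only the cylinder $\{|\theta'|\le1/2,\ |\theta_d|\le1/2\}\subset K_i$, we get
$$\langle Z_i,e_1\rangle\ge N\det A\ge cN\ell(K_i),\qquad\text{while}\qquad |Z|\le N\int_M|\zeta|\,d\ell\le CN\ell(K_i).$$

To bound $G$, recall that $\na^2u=\na^2w_i$ and note that $0\le w_i\le s_i\Theta_i$ on $K_i^+$. Change variables and integrate by parts twice:
$$\int_M\na^2u(\zeta,\zeta)=\frac{\det A}{\alpha_1^2}\int_{\R^d}w_i(y_0+A\theta)\sum_{j,l}\partial_j\partial_l(\hat\zeta_j\hat\zeta_l)\,d\theta\le C\,\frac{\ell(K_i)\,s_i\Theta_i}{(D_i')^2}.$$
On $B_i$ we have $1/\rho\le CN\ell(K_i)$ by Lemma~\ref{l:core}(i). Since the measure $\na^2u(\zeta,\zeta)$ is nonnegative, $G\le C(N\ell(K_i))^2s_i\Theta_i/(D_i')^2$. The result follows with $\hat Z=Z/|Z|$.
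\end{proof}

In dimension one no vortex is needed. There $D_i'=\ell(K_i)$, and Lemma~\ref{l:core} gives
\begin{equation}\label{dimone}
D_i\le Cr\qquad\text{for every }X\in\X\text{ when }d=1.
\end{equation}

\subsection{Proof of Theorem~\ref{t:main}}

\paragraph{The upper bound} Let $X$ be stable. We claim that
\begin{equation}\label{diameter}
D:=\max_iD_i\le C\bar r.
\end{equation}
By \eqref{dimone} and $D\le\sqrt d$, we may assume that $d\ge2$ and that $r$ is smaller than any given constant. Stability and \eqref{derivatives} give $S\preceq\frac32I$. By Lemma~\ref{l:vortex},
\begin{equation}\label{roundness}
(D_i')^2\le Cs_i\Theta_i\qquad\text{for all }i.
\end{equation}
We use this inequality twice. First, with \eqref{stheta}, it gives $(D_i')^2\le CrR_i^2<\eta^2R_i^2$. By Lemma~\ref{l:core}(ii), every cell equals its core.

Next choose $i$ with $D_i=D$. If $L_j+k$ meets $K_i^+$, then $|b_j+k-b_i|\le2D+s_i\le CD$. Since $X$ is critical, $b_j+k=P(x_j+k)$ and $b_i=Px_i$. Hence $|x_j+k-x_i|\le CD$, so that $\Theta_i\le CD$. Now \eqref{roundness} reads $D^2\le CrD$, which proves \eqref{diameter}.

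By Lemma~\ref{l:energy}, $|\na g|\le C\bar r$ almost everywhere. Therefore
\begin{equation}\label{oscg}
\osc(g)+\J\le C\bar r,
\end{equation}
and the same lemma gives (i). The upper bound in (ii) follows by Lemma~\ref{l:collision}.

\paragraph{The lower bound $c\bar r$} We tilt two equal wells in a way that no particle can feel. Denote by $x^{(1)}\in[-1/2,1/2]$ the first coordinate of $x\in M$. Let
$$U_0(x)=\frac{1-\cos(4\pi x^{(1)})}{64\pi^2},$$
so that $\|\na^2U_0\|\le1/4$. Let $X$ be a global minimizer of the corresponding energy. It is stable. On the set $\Sigma=\{1/20\le|x^{(1)}|\le1/5\}$ we have $|\na U_0|\ge c$.

If $x_i\in\Sigma$, then $|b_i-x_i|=|\na U_0(x_i)|\ge c$, and \eqref{force} gives $\ell(L_i)\ge c\bar r^d$. If in addition $x_i+k\in B(x,\bar r)$, then $L_i+k\subset B(Px,C\bar r)$ by \eqref{diameter}. Comparing volumes, we see that a ball of radius $\bar r$ contains at most $n_0=n_0(d,m)$ lifts of particles of $\Sigma$.

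Let $h=\bar r/(100(n_0+1))$, and let $O$ be the union of the open balls of radius $h$ centered at these lifts. A connected union of $n_0+1$ such balls would have all its centers in a ball of radius $\bar r$. So each component of $O$ consists of at most $n_0$ balls and has diameter at most $\bar r/50$. Fix a smooth function $\chi_0$ with values in $[0,1]$, supported in the open unit ball and equal to $1$ near $0$. Set
$$\chi(x)=1-\prod_{x_i\in\Sigma,\ k\in\Z^d}\Big(1-\chi_0\Big(\frac{x-x_i-k}h\Big)\Big).$$
Then $\chi$ is supported in $O$, equals $1$ near each particle of $\Sigma$, and satisfies $\|\na^j\chi\|\le C\bar r^{-j}$ for $j=1,2$.

Fix a smooth function $W_0$ on $M$, equal to $1$ where $|x^{(1)}|\le1/10$ and to $-1$ where $|x^{(1)}|\ge3/20$. On each component of $O$, let $\overline W_0$ be the mean of $W_0$ over that component. Define
$$W=W_0+\chi\,(\overline W_0-W_0).$$
Since $|\overline W_0-W_0|\le C\bar r$ on $O$, we have $\|\na^2W\|\le C/\bar r$. The function $W$ is constant near each particle of $\Sigma$. Near any point $x\notin\Sigma$, it is constant and equal to $W_0(x)$. Indeed $W_0$ is constant on $B(x,1/20)$, and this ball contains every component of $O$ that meets $B(x,1/50)$.

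For a small constant $c_1>0$, both functions $U_\pm=U_0\pm c_1\bar rW$ satisfy (A). Near $X$, their energies differ from that of $U_0$ by constants. So $X$ is a local minimizer for both. Evaluating at $x^{(1)}=0$ and $x^{(1)}=1/2$ gives $\min U_\pm\le-c_1\bar r$. On the other hand, $\int(U_++U_-)\,d\pi_X\ge0$. One of the two gaps is therefore at least $c_1\bar r$.

\paragraph{The lower bound $c/\beta$} Let $\delta>0$ be a small constant. If $r\ge\delta/\beta$, the previous bound suffices. Otherwise take $U=\frac\delta\beta(1-\cos2\pi x^{(1)})$ and a global minimizer $X$ of $E$. By \eqref{oscg},
$$\osc(q)\le\osc(\tilde U)+\osc(g)\le C\delta/\beta.$$
As $q$ takes the value $a/\beta$, we get $\rho\le2^a$ for $\delta$ small. By criticality and \eqref{diameter}, $L_i\subset B(x_i,C\delta)$ for all $i$. Each cell has mass $1/N$, so the proportion of particles with $|x_i^{(1)}|\le\delta$ is at most $2^a\cdot2(1+C)\delta\le1/2$. The gap of $X$ is then at least $\frac\delta{2\beta}(1-\cos2\pi\delta)$. This completes the proof. \qed

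\subsection{Proof of Proposition~\ref{p:trap}}

We may assume that $\mathcal V$ is a small closed ball, on whose boundary the outer normal derivative of $U$ is at least some $\delta>0$. It suffices to show that $|b_i-x_i|\le\delta/2$ on $\X$, for all $i$. Indeed, by continuity, $NH$ is then $\delta/2$-Lipschitz in each $x_i$. A minimizer of $F$ on $\mathcal V^N$ has thus no particle on $\partial\mathcal V$, and it is a local minimizer on $M^N$.

In case (i), the bound follows from \eqref{force}, since $\ell(L_i)\le1$ and $r^{-d}\le c_*$.

In case (ii), the proof of Lemma~\ref{l:dual} applies with $\lambda\in\R^N$ and
$$\rho=e^{-\beta q},\qquad \Phi(X,\lambda)=-\frac1N\sum_i\lambda_i+\frac1\beta\int_M(1-e^{-\beta q})\,d\ell.$$
A maximizer now exists because $\int_Me^{-\beta q}d\ell\ge c\beta^{-d/2}e^{-\beta\lambda_i}$ for each $i$. At the maximizer the left side equals one, so $-\beta\lambda_i\le\log(C\beta^{d/2})$. By Jensen's inequality, $\beta N\int_{L_i}q\rho\,d\ell\le\log(N\ell(L_i))\le\log N$. Hence
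$$\frac12|b_i-x_i|^2\le N\int_{L_i}q\rho\,d\ell-\lambda_i\le\frac1\beta\log\big(CN\beta^{d/2}\big).$$
The right side is at most $\delta^2/8$ if $c_*$ is small enough. \qed

\section{Deterministic swarm gradient methods}

Fix $\gamma\in(0,1/2]$ and write \eqref{descent} as $X^{n+1}=T(X^n)$, with $T=\mathrm{id}-\gamma\na F$. A step uses $N$ values of $\na U$ and no value of $U$. It also requires the maximization of the concave function $\Phi(X,\cdot)$ of $N$ variables, which does not involve $U$. We assume that this is done exactly, and we count only the steps.

\subsection{Main convergence results}

\begin{theorem}[Convergence at the sharp threshold]\label{t:ae}
Assume {\rm(A)} and {\rm(B)}, with $U$ real analytic and $m$ rational. For Lebesgue almost every $X^0\in M^N$, the sequence $X^n$ converges to a stable configuration. In particular,
$$\lim_{n\to\infty}\U[\pi_{X^n}]-\min_MU\le C\Big(\frac1\beta+\bar r\Big).$$
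\end{theorem}

\begin{theorem}[Global optimization in polynomially many steps]\label{t:rate}
Assume {\rm(A)} and {\rm(B)}. Let $x_1^0,\dots,x_N^0$ be independent, with a bounded density $\rho_0$. Then, for all $n\ge1$,
$$\EE\,\U[\pi_{X^n}]-\min_MU\le\frac C\beta+C\bigg[\beta^a\Big(r+\gamma+\frac{1+\log\|\rho_0\|_\infty}{\gamma n}\Big)\bigg]^{1/(d+1)}.$$
In particular, with $p=d+1+a$ and $\epsilon\in(0,1/2]$, the expected gap is at most $C\epsilon$ when
$$\beta=1/\epsilon,\qquad \gamma=\epsilon^p,\qquad N\ge\epsilon^{-a-dp},\qquad n\ge(1+\log\|\rho_0\|_\infty)\,\epsilon^{-2p}.$$
\end{theorem}

No lower bound on $\rho_0$ is needed, so the whole swarm may start inside a spurious well. The population in Theorem~\ref{t:rate} exceeds the threshold of Theorem~\ref{t:main}, and we do not claim that its exponents are optimal.

\paragraph{The descent map} The map $T$ sends $\X$ into $\X$. To see this, let $i\ne j$ and $v=x_i-x_j-k\neq0$. The monotonicity of the subdifferential of $u$ gives $\langle b_i-b_j-k,v\rangle\ge0$. Hence
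$$\langle T(X)_i-T(X)_j-k,\,v\rangle\ge\Big(1-\frac{3\gamma}2\Big)|v|^2>0.$$
By \eqref{semiconcave}, $\langle T(X)-T(Y),X-Y\rangle\ge\frac14|X-Y|^2$ for lifts of points of $\X$. Since $T$ commutes with integer translations, it is injective on $\X$. It is $C^1$, and \eqref{derivatives} and \eqref{semiconcave} give
\begin{equation}\label{mapT}
T'\succeq\Big(1-\frac{3\gamma}2\Big)(I+\gamma S)\succ0,\qquad F(T(X))\le F(X)-\frac\gamma2|\na F(X)|^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:ae}]
Let $X^0\in\X$, and let $X^*$ be a cluster point of $X^n$. By \eqref{mapT}, $\na F(X^n)\to0$ and $F(X^n)$ decreases to $F(X^*)$. By Lemma~\ref{l:collision}, $X^*$ is a critical point in $\X$.

As $a$ is rational, $q^{1-a}$ is a semialgebraic function of $(X,\lambda,y)$, for $X$ near $X^*$ and $y\in[0,1]^d$. Parametric integrals of such functions are definable in the o-minimal structure $\R_{\rm an,exp}$ \cite{CLR}. Hence $H=\sup_\lambda\Phi$ is definable near $X^*$, and so is $F$, because $U$ is analytic. By the Kurdyka--\L ojasiewicz inequality \cite{Kurdyka,ABS}, there is a continuous, increasing and concave function $\vartheta$, of class $C^1$ away from $0$ and with $\vartheta(0)=0$, such that
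$$\vartheta'\big(F-F(X^*)\big)\,|\na F|\ge1$$
at the points near $X^*$ where $F>F(X^*)$.

If $F(X^n)=F(X^*)$ for some $n$, the sequence is eventually constant. Otherwise set $\vartheta_n=\vartheta(F(X^n)-F(X^*))$. By concavity and \eqref{mapT}, $|X^{n+1}-X^n|\le2(\vartheta_n-\vartheta_{n+1})$ whenever $X^n$ is near $X^*$. Summing from an index at which $|X^n-X^*|$ and $\vartheta_n$ are small, we see that the sequence stays near $X^*$ and has finite length. So it converges to $X^*$.

If $X^*$ is not stable, $T'(X^*)$ has an eigenvalue larger than one. For a $C^1$ self-map of a manifold whose differential is everywhere invertible, the orbits converging to such fixed points start from a null set \cite[Theorem~2]{LPP}. Apply this to $T$ on $\X$, and conclude with Theorem~\ref{t:main}(i).
\end{proof}

\subsection{A \L ojasiewicz inequality with a volume term}

Define on $\X$
$$\Lambda=4d+\frac1{\gamma N}\log\det T'.$$
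Since $\log(1-3\gamma/2)\ge-3\gamma$, \eqref{mapT} gives
\begin{equation}\label{Lambda}
\Lambda\ge d+\frac1{\gamma N}\log\det(I+\gamma S)\ge1.
\end{equation}
The next inequality plays for the finite swarm the role that the functional inequality of \cite{BMV} plays for densities.

\begin{proposition}\label{p:loja}
Assume {\rm(A)}, {\rm(B)} and $r\le r_0$. Then, on $\X$,
$$\Big(E-\min_MU-\frac a{m\beta}\Big)_+^{d+1}\le C\beta^a\Big(\frac1N|\na F|^2+(r+\gamma)\Lambda\Big).$$
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{meandiam}
\frac1N\sum_iD_i^2\le C(r+\gamma)\Lambda.
\end{equation}
For $d=1$ this follows from \eqref{dimone} and \eqref{Lambda}. Let $d\ge2$ and fix $i$. Lemma~\ref{l:vortex}, Lemma~\ref{l:core}(ii) and \eqref{stheta} give $S\succeq\kappa_i\hat Z\hat Z^\top$ with $\kappa_i=cD_i^2/r$. The function $f(t)=1-(1+t)^{-1}$ is monotone on positive semidefinite matrices. Therefore
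$$f(\gamma S)\succeq f(\gamma\kappa_i)\,\hat Z\hat Z^\top.$$
The $i$-th diagonal $d\times d$ block of $f(\gamma S)$ thus has trace at least $f(\gamma\kappa_i)|\hat Z_i|^2\ge c\gamma D_i^2/(r+\gamma)$. Sum over $i$ and use $f(t)\le\log(1+t)$:
$$\frac{c\gamma}{r+\gamma}\sum_iD_i^2\le\mathrm{tr}\,f(\gamma S)\le\log\det(I+\gamma S)\le\gamma N\Lambda.$$
This is \eqref{meandiam}. By Lemma~\ref{l:energy}, it implies
\begin{equation}\label{Jbound}
\J\le C\Big(\frac1N|\na F|^2+(r+\gamma)\Lambda\Big).
\end{equation}

Next let $\delta=\osc(g)$, which we may assume positive. Let $y_+$ and $y_-$ be maximum and minimum points of $g$ with $|y_+-y_-|\le\sqrt d$. Since $g$ is $C$-Lipschitz, $g(y_++v)-g(y_-+v)\ge\delta/2$ whenever $|v|\le c\delta$. By the Cauchy--Schwarz inequality, for almost every such $v$ orthogonal to $y_+-y_-$, the integral of $|\na g|^2$ along the segment $[y_-+v,y_++v]$ is at least $c\delta^2$. Integrate over these $v$. The resulting cylinder meets a bounded number of copies of $M$, so \eqref{apriori} gives
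$$\delta^{d+1}\le C\int_M|\na g|^2d\ell\le C\beta^a\J.$$
We also have $\J^{d+1}\le C\beta^a\J$, because $\J\le C$. Lemma~\ref{l:energy} and \eqref{Jbound} now give the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Since $\osc(U)\le C$, we may assume $r\le r_0$. Almost surely $X^0\in\X$. Since $0\le E-\min U\le C$, \eqref{mapT} gives
$$\frac1n\sum_{j<n}\frac1N|\na F(X^j)|^2\le\frac C{\gamma n}.$$
The iterate $T^n$ is injective, and $M^N$ has volume one. By the change of variables formula,
$$\EE\prod_{j<n}\det T'(X^j)\le\|\rho_0\|_\infty^N\int_\X\det(T^n)'(X)\,dX\le\|\rho_0\|_\infty^N.$$
The factors are bounded below by a positive constant, and Jensen's inequality yields
$$\frac1n\sum_{j<n}\EE\,\Lambda(X^j)\le4d+\frac{\log\|\rho_0\|_\infty}{\gamma n}.$$
Average Proposition~\ref{p:loja} over $X^0,\dots,X^{n-1}$ and use $E(X^n)\le E(X^j)$. We obtain
$$\EE\Big(E(X^n)-\min_MU-\frac a{m\beta}\Big)_+^{d+1}\le C\beta^a\Big(r+\gamma+\frac{1+\log\|\rho_0\|_\infty}{\gamma n}\Big).$$
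Conclude with H\"older's inequality and $\U[\pi_X]\le E(X)$.
\end{proof}

\subsection{Convex functionals of the swarm}

Our bounds control the whole empirical measure. They therefore extend to problems in which one cannot simply select the best particle, such as the fitting of mixtures. Let $f:M\to\R^l$ be $C^2$, let $R:\R^l\to\R$ be convex and $C^2$, and set
$$\mathcal R[\pi]=R\Big(\int_Mf\,d\pi\Big),\qquad U_X=\Big\langle\na R\Big(\int_Mf\,d\pi_X\Big),f\Big\rangle.$$
The function $X\mapsto N\mathcal R[\pi_X]$ has gradient $(\na U_X(x_i))_i$. Its Hessian is the quadratic form
$$V\mapsto\sum_i\na^2U_X(x_i)(v_i,v_i)+\frac1N\na^2R(w,w),\qquad w=\sum_if'(x_i)v_i.$$
After multiplying $R$ by a positive constant independent of $N$, we may assume that this Hessian is at most $\frac12I$ and that every $U_X$ satisfies (A).

\begin{corollary}
Assume {\rm(B)} and the above normalization, and let $E(X)=\mathcal R[\pi_X]+H(X)$. Then every local minimizer of $E$ is stable. Theorem~\ref{t:main}(i) and Theorem~\ref{t:rate} hold with $\U$ replaced by $\mathcal R$, and with $\min_MU$ replaced by the minimum of $\mathcal R$ over all probability measures on $M$.
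\end{corollary}

\begin{proof}
Relations \eqref{derivatives} and \eqref{semiconcave} still hold, with $P=\mathrm{id}+\na U_X$. Apart from these relations and the boundedness of $E-\min U$, the proofs use $U$ at one configuration at a time, where it can be replaced by $U_X$. It remains to observe that, by convexity,
$$0\le E(X)-\min\mathcal R\le\int_MU_X\,d\pi_X+H(X)-\min_MU_X\le C.$$
The third expression is the one estimated in Lemma~\ref{l:energy}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program. 137 (2013).

\bibitem{Aubert} L. Aubert, \emph{Controlled swarm gradient dynamics}, arXiv:2603.12039.

\bibitem{BBG} S. Banerjee, K. Balasubramanian and P. Ghosal, \emph{Improved finite-particle convergence rates for Stein variational gradient descent}, ICLR 2025.

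\bibitem{BMV} J. Bolte, L. Miclo and S. Villeneuve, \emph{Swarm gradient dynamics for global optimization: the density case}, arXiv:2204.01306. Published with the subtitle \emph{the mean-field limit case} in Math. Program. 205 (2024), 661--701.

\bibitem{Chizat} L. Chizat, \emph{Sparse optimization on measures with over-parameterized gradient descent}, Math. Program. 194 (2022).

\bibitem{CB} L. Chizat and F. Bach, \emph{On the global convergence of gradient descent for over-parameterized models using optimal transport}, NeurIPS 2018.

\bibitem{CLR} G. Comte, J.-M. Lion and J.-P. Rolin, \emph{Nature log-analytique du volume des sous-analytiques}, Illinois J. Math. 44 (2000).

\bibitem{CJT} K. Craig, M. Jacobs and O. Turanova, \emph{Nonlocal approximation of slow and fast diffusion}, J. Differential Equations (2025).

\bibitem{DGM} Y. De Castro, S. Gadat and C. Marteau, \emph{Fast Spawn\&Prune (FS\&P): global convergence of stochastic conic particle gradient descent via birth/death process}, arXiv:2605.19784.

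\bibitem{GMN} T. Gallou\"et, Q. M\'erigot and A. Natale, \emph{Convergence of a Lagrangian discretization for barotropic fluids and porous media flow}, SIAM J. Math. Anal. 54 (2022).

\bibitem{GGZ} R. Gu, G. Guo and K. S. Zhang, \emph{Semi-discrete quadratic Wasserstein energy and state-dependent Langevin exploration}, arXiv:2609.03405.

\bibitem{HKS} R. Holley, S. Kusuoka and D. Stroock, \emph{Asymptotics of the spectral gap with applications to the theory of simulated annealing}, J. Funct. Anal. 83 (1989).

\bibitem{KP} I. Kim and S. Park, \emph{Convergence of particle systems to the porous medium equation in the full moderate interaction regime}, arXiv:2612.15945.

\bibitem{KMT} J. Kitagawa, Q. M\'erigot and B. Thibert, \emph{Convergence of a Newton algorithm for semi-discrete optimal transport}, J. Eur. Math. Soc. 21 (2019).

\bibitem{Kurdyka} K. Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier 48 (1998).

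\bibitem{LM} N.-T. Le and L. Miclo, \emph{Swarm dynamics for global optimisation on finite sets}, arXiv:2404.09572.

\bibitem{LMSS} H. Leclerc, Q. M\'erigot, F. Santambrogio and F. Stra, \emph{Lagrangian discretization of crowd motion and linear diffusion}, SIAM J. Numer. Anal. 58 (2020).

\bibitem{LPP} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, \emph{First-order methods almost always avoid strict saddle points}, Math. Program. 176 (2019).

\bibitem{LKS} T. J. Logarajah, J. Knoblauch and L. Sharrock, \emph{On the optimisation landscape of overparameterised weighted MMD}, arXiv:2610.19861.

\bibitem{MSS} Q. M\'erigot, F. Santambrogio and C. Sarrazin, \emph{Non-asymptotic convergence bounds for Wasserstein approximation using point clouds}, NeurIPS 2021.

\bibitem{PCP} L. Portales, E. Cazelles and E. Pauwels, \emph{On the sequential convergence of Lloyd's algorithms}, arXiv:2405.20744.

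\bibitem{TH} T. Teolis and M. V. de Hoop, \emph{Riesz-kernel Stein variational gradient descent: renormalized entropy and long-time particle limits}, arXiv:2607.14527.

\end{thebibliography}

\end{document}
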